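# Covariance-Aware Private Mean Estimation Needs a Spanning Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Gaboardi, Smith, Ullman and Zakynthinou showed that about $d$ samples suffice to privately estimate a $d$-dimensional subgaussian mean in Mahalanobis distance, with no prior knowledge of the covariance. They asked how far the distributional assumption can be weakened. We answer with a lower bound that applies to every distribution $P$. The *spanning number* of $P$ is the sample size at which, typically, every hyperplane misses about $\log(1/\delta)/\varepsilon$ sample points. With fewer samples and $\delta\ll1/n$, no $(\varepsilon,\delta)$-differentially private estimator has bounded error on all affine images of small perturbations of $P$. In particular, subgaussian constant or kurtosis $K$ forces $\Omega(Kd+K\log(1/\delta)/\varepsilon)$ samples. No dependence on $K$ is needed without privacy, or when the covariance is known.

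We also show that spanning is the only obstacle. A constant multiple of the spanning number, plus $\tilde O(d/\alpha^2\varepsilon)$, suffices for error $\alpha$. The main ingredient is an estimator that makes no tail assumption and depends only doubly logarithmically on an a priori bound on the condition number.

## 1 Introduction

A statistic computed from sensitive records can expose the people who supplied them, and differential privacy [DMNS06] limits that exposure. Private estimators often need assumptions that their non-private counterparts do not, such as light tails or known parameter ranges. These assumptions are hard to check on private data, so it matters which of them are necessary.

**Background: Covariance-Aware Mean Estimation.** Given $n$ samples from a distribution on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$, we want an estimate $\hat\mu$ with small Mahalanobis error $\|\hat\mu-\mu\|_\Sigma=\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2$. The empirical mean has error $\alpha$ once $n\gtrsim d/\alpha^2$, whatever the distribution. If $\Sigma$ is known, a private estimator needs $\tilde O(d/\alpha^2\varepsilon)$ samples, again whatever the distribution [KSU20].

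Brown et al. [BGSUZ21] treated a completely unknown $\Sigma$. For Gaussian data they obtained, up to a lower-order term,
$$n\gtrsim \frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\ \Longrightarrow\ \|\hat\mu-\mu\|_\Sigma\le\alpha .$$
They proved a similar bound for subgaussian data. Privately learning $\Sigma$ to within a constant factor would instead take about $d^{3/2}$ samples [KMS22].

**The Role of the Tails.** Brown et al. ask how far their distributional assumptions can be weakened at similar cost. Their bound and its later improvements [LKO22, BHS23, KDH23] depend on a tail parameter, such as the subgaussian constant or the kurtosis. For constant $\alpha$ and $\varepsilon$, the known lower bounds are linear in $d$ and do not involve this parameter. They leave open whether its cost is real, and whether it adds to the dimension or multiplies it.

**Our Work: A Lower Bound for Every Distribution.** Let $N(P)$ be the least $n$ such that, with probability above $1/2$, every hyperplane misses more than $\log(1/\delta)/2\varepsilon$ of $n$ samples from $P$. At this sample size, the empirical covariance stays invertible after that many deletions. In the informal statements, estimators succeed with probability $0.9$, and the lower bounds assume $\delta\le1/8n$.

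**Theorem 1.1 (Informal).** *Let $P$ be any distribution with full-rank covariance. If an $(\varepsilon,\delta)$-differentially private estimator has bounded Mahalanobis error on all affine images of all sufficiently small perturbations of $P$, then $n\ge N(P)$.*

See Theorem 3.1 for the formal statement. It implies that the tail parameter multiplies the dimension.

**Theorem 1.2 (Informal).** *Bounded Mahalanobis error on all distributions with subgaussian constant and kurtosis at most $K$ requires*
$$n\gtrsim Kd+\frac{K\log(1/\delta)}\varepsilon .$$

See Theorem 6.1. Thus the constant in the subgaussian theorem of [BGSUZ21] must grow at least linearly in $K$, for any estimator. For example, $K=d$ forces $\Omega(d^2)$ samples.

**A Matching Estimator.** Our second result shows that the lower bound identifies the right quantity.

**Theorem 1.3 (Informal).** *There is an $(\varepsilon,\delta)$-differentially private estimator, with no a priori bounds on $\mu$ or $\Sigma$, for which*
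$$n\gtrsim N(P)+\frac{d\,\mathrm{polylog}(nL/\delta)}{\alpha^2\varepsilon}\ \Longrightarrow\ \|\hat\mu-\mu\|_\Sigma\le\alpha .$$
*Here $L$ is a parameter of the estimator. In the definition of $N(P)$, invertibility is replaced by a lower bound of $e^{-L}$ relative to the population.*

See Theorem 5.2. For constant $\alpha$ and $\varepsilon$, Theorems 1.1 and 1.3 determine the sample complexity near every distribution up to polylogarithmic factors. For kurtosis $K$ and small constant $\alpha$, they combine with the Gaussian lower bound [KLSU19] to give
$$\Theta\big(Kd+K\log(1/\delta)/\varepsilon\big)+\tilde\Theta(d/\varepsilon).$$

The spanning number can be far smaller than moments suggest. The uniform distribution on the vertices of a simplex has kurtosis about $d$, but its spanning number is $O(d\log(d/\delta)/\varepsilon)$.

**Beyond Tail Assumptions.** The spanning term disappears if the analyst has even a very crude bound on the parameters.

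**Theorem 1.4 (Informal).** *For all distributions with $\mathbb I\preceq\Sigma\preceq\kappa\mathbb I$ and $\|\mu\|_2^2\le\kappa$, one private estimator achieves*
$$n\gtrsim\frac{d\,\log^2(n/\delta)\,(\log\log n\kappa)^3}{\alpha^2\varepsilon}\ \Longrightarrow\ \|\hat\mu-\mu\|_\Sigma\le\alpha .$$

See Corollary 4.2. So one can dispense with tail assumptions or with a priori bounds, but not with both.

Our hard instances have tower-size condition numbers, and Theorem 1.4 shows that very large ones are unavoidable. The lower bound concerns guarantees that are uniform in $\Sigma$, as those of [BGSUZ21] are. For an affine-equivariant estimator, such as their Tukey depth mechanism, it applies to the perturbations of $P$ themselves.

We do not determine the exact dependence on $\kappa$ or $L$. The term $d/\alpha^2\varepsilon$ is needed in the worst case [Nar23], but it is not optimal for light tails. Our preconditioning step is not computationally efficient.

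### 1.1 Techniques

**Spanning Lower Bound.** If a sample lies in a hyperplane, it does not reveal the population's width across that hyperplane. We perturb each point by a tiny amount, with a different order of magnitude for each point. An estimator's error across the hyperplane cannot be much smaller than the smallest perturbation. If the estimator is accurate, its error is not much larger than the hidden width.

The logarithm of the error is therefore an interior point of a list of exponents. A Ramsey argument shows that a private algorithm rarely produces such a point. The hyperplane depends on the sample, so this is not yet a statement about i.i.d. data. We remove that dependence by averaging over a wide distribution of shears.

**Privately Reweighted Gaussian Mechanism.** Noise shaped like the empirical covariance is private when every point has small leverage [BGSUZ21]. Reducing the weights of about $d/\tau$ points brings all leverages down to $\tau$. However, one record can change these weights greatly.

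We stabilize the log-weights by repeatedly solving a regularized convex program and adding noise to its solution. One record changes the other leverages by only $O(\tau^{3/2})$ in $\ell_2$, so little noise is needed. A maximum principle then lets each round halve the $\ell_\infty$ uncertainty in the log-weights. About $\log\log\kappa$ rounds suffice. Neither the weights nor the covariance are released.

**Triangular Preconditioning Mechanism.** A spanning sample determines the covariance up to a bounded factor, even after deletions. We hide that factor by multiplying a Cholesky factor by a random triangular matrix. The result is a very poor private estimate of $\Sigma$, but it is enough for Theorem 1.4.

### 1.2 Additional Related Work

**Lower Bounds.** The closest result is by Gaucher, Linder, Smith, Ullman and Zakynthinou [GLSUZ26]. For possibly singular Gaussians and $n\le d-2$, they show that a private estimator has finite Mahalanobis error with probability at most $n\delta$. Theorem 3.1 has a similar conclusion, but it applies around any distribution and reaches sample sizes far above $d$.

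**Interior Points.** Bun, Nissim, Stemmer and Vadhan [BNSV15] showed that private interior points cannot be found over infinite domains. Lemma 3.3 is a form of their theorem, proved by the Ramsey method of Alon, Livni, Malliaris and Moran [ALMM19]. In one dimension, the obstacle can be avoided under weak regularity conditions [DY23, ASSU24]. Beimel et al. [BMNS19] study private points in high-dimensional convex hulls. Such points can be far from the mean in Mahalanobis distance.

**Reweighting and Stability.** Cohen et al. [CLMMPS15] showed that reweighting few points bounds all leverages. Our convex program is a variant of the one for radial isotropic position [HM13]. The rounds follow the ideas of recursive regularization [All18] and iterative localization [FKT20], and the weights are jointly private in the sense of [KPRU14].

Our preconditioner uses propose-test-release [DL09] with a family of good data sets, as in [BGSUZ21]. Its noise exploits the amenability of the triangular group, a classical tool in invariant estimation.

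### 1.3 Organization

Section 2 gives definitions, and Section 3 proves the lower bound. Sections 4 and 5 present the two mechanisms. Section 6 applies the results to kurtosis and subgaussian classes.

## 2 Preliminaries

Two data sets are *neighbors* if they differ in one record. We write $x_{-R}$ for $x$ with the records indexed by $R$ removed. Every distribution $P$ on $\mathbb R^d$ whose mean we estimate has mean $\mu_P$ and covariance $\Sigma_P\succ0$. We write $\|v\|_M^2=v^TM^{-1}v$, and $C$ denotes a sufficiently large absolute constant.

**Definition 2.1 (Differential Privacy [DMNS06]).** Two distributions are *$(\varepsilon,\delta)$-indistinguishable* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is *$(\varepsilon,\delta)$-differentially private* if its outputs on any two neighbors are $(\varepsilon,\delta)$-indistinguishable.

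**Lemma 2.2 (Standard Privacy Facts).**

1. On inputs differing in at most $k$ records, an $(\varepsilon,\delta)$-private algorithm has $(k\varepsilon,\delta_k)$-indistinguishable outputs, where $\delta_k=\delta(e^{k\varepsilon}-1)/(e^\varepsilon-1)$.
2. Under adaptive composition, the parameters add.
3. [BS16] Consider two adaptive sequences of $J$ spherical Gaussian draws with the same variances. Suppose that, after every history, the means differ in $\ell_2$ by at most $a$ standard deviations. Then the sequences are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-indistinguishable, where $\rho=Ja^2/2$.
4. [BBG18] For $\varepsilon\le1$, running a $(1,\delta)$-private algorithm on $\lfloor\varepsilon n/2\rfloor$ of $n$ records, sampled without replacement, is $(\varepsilon,\delta)$-private.

**Lemma 2.3 (Symmetrization and Contraction [LT91]).** *Let $z_1,\dots,z_n\in\mathbb R^D$ be i.i.d. with $\mathbb E zz^T=\mathbb I$, and let $f$ be $a$-Lipschitz. Then*
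$$\mathbb E\sup_{\|v\|_2\le1}\sum_i\big(f(\langle v,z_i\rangle)-\mathbb Ef(\langle v,z_i\rangle)\big)\le2a\sqrt{nD}.$$

We often use homogeneous coordinates. Put
$$D=d+1,\qquad \tilde x_i=(1,x_i),\qquad S(x)=\sum_i\tilde x_i\tilde x_i^T,\qquad M_P=\mathbb E_{X\sim P}\tilde X\tilde X^T.$$
Block inversion gives $\|(y_0,y)-(1,\mu_P)\|_{M_P}^2=(y_0-1)^2+\|y-y_0\mu_P\|_{\Sigma_P}^2$. Hence, for $\alpha\le1$,
$$\|(y_0,y)-\mathbb E\tilde X\|_{M_P}\le\alpha/2\ \Longrightarrow\ \|y/y_0-\mu_P\|_{\Sigma_P}\le\alpha.\tag{1}$$

**Definition 2.4 (Spanning Number).** Let $h(x)$ be the minimum, over affine hyperplanes, of the number of records of $x$ off the hyperplane. Let $N_k(P)$ be the least $n$ with $\Pr_{x\sim P^{\otimes n}}[h(x)>k]>1/2$.

Call $x$ *$(k,L)$-spanning* for $P$ if $S(x_{-R})\succeq e^{-L}M_P$ whenever $|R|\le k$. Let $N_{k,L}(P)$ be the least $n$ at which this has probability above $1/2$.

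Both numbers are affine invariant. We have $h(x)>k$ exactly when $S(x_{-R})\succ0$ for all $|R|\le k$. By continuity of measure, $N_{k,L}(P)=N_k(P)$ for all large enough $L$.

**Definition 2.5 (Perturbations).** The class $\mathcal C_\eta(P)$ consists of all invertible affine images of laws of $X+\zeta$. Here $X\sim P$, and $\zeta$ is independent of $X$, symmetric about $0$, and satisfies $\|\zeta\|_{\Sigma_P}\le\eta$.

Except in Theorem 3.1 and its proof, we assume $0<\varepsilon\le1$ and $0<\delta\le(\varepsilon/8)^2$. We set
$$k^*=\lfloor\log(1/\delta)/2\varepsilon\rfloor .$$

## 3 Spanning Lower Bound

**Theorem 3.1 (Accuracy Requires Spanning).** *Let $\mathcal A$ be $(\varepsilon,\delta)$-differentially private on $n$ records, for any $\varepsilon>0$ and $\delta\ge0$. For every $P$, all $\alpha,\eta>0$ and every integer $k\ge0$,*
$$\inf_{Q\in\mathcal C_\eta(P)}\ \Pr_{x\sim Q^{\otimes n}}\big[\|\mathcal A(x)-\mu_Q\|_{\Sigma_Q}\le\alpha\big]\ \le\ \Pr_{x\sim P^{\otimes n}}[h(x)>k]+n\delta+\delta_k .$$

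Since $\delta_{k^*}\le\sqrt\delta/\varepsilon\le1/8$, we obtain the following.

**Corollary 3.2.** *If, for some finite $\alpha$, the estimator $\mathcal A$ has error at most $\alpha$ with probability at least $0.9$ on every $Q\in\mathcal C_\eta(P)$, then $n\ge\min\{N_{k^*}(P),\,1/8\delta\}$.*

We first show that private maps rarely return interior points. We then build such a map from $\mathcal A$, and finally connect it to i.i.d. samples.

### 3.1 Private Maps Rarely Return Interior Points

**Lemma 3.3.** *Fix $n,m\ge1$, $\gamma>0$ and pairs $(\varepsilon_i',\delta_i')$ for $0\le i\le n$. There is an integer $V$ with the following property. Let $\mathcal B:[V]^{n+1}\to[-\infty,\infty)$ be a randomized map for which changing argument $i$ gives $(\varepsilon_i',\delta_i')$-indistinguishable outputs. Then there is $T\subseteq[V]$ of size $m+1$ such that, for all distinct $j_0,\dots,j_n\in T$,*
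$$\Pr\big[\min_ij_i-1\le\mathcal B(j)\le\max_ij_i+1\big]\le\sum_i\delta_i'+\gamma .$$

*Proof.* Choose an integer $q\ge(3n+2+\sum_ie^{\varepsilon_i'})/\gamma$, and put $F(j;z)=\Pr[\mathcal B(j)\le z]$. Color each set of $n+2$ even numbers in $[V]$ by the list of values $\lfloor qF(j;z)\rfloor$, over all $(n+2)!$ ways of arranging it as $(j_0,\dots,j_n,z)$.

The number of colors does not depend on $V$ or $\mathcal B$. For large $V$, Ramsey's theorem gives a monochromatic set $u_1<u_2<\cdots$ of size $(m+2)(2q+2)$. On tuples of distinct elements of this set with the same order pattern, $F$ varies by at most $1/q$. Let
$$T=\{u_{(2q+2)l}:1\le l\le m+1\},\qquad I_l=(u_{l-1},u_{l+1}].$$

Fix distinct $j_0,\dots,j_n\in T$. The interval in the statement is covered by the $n+1$ windows $I_l$ with $u_l\in\{j_0,\dots,j_n\}$, together with the $n$ gaps between consecutive windows. The two endpoints of a gap have the same position relative to $j$. So each gap has probability at most $1/q$.

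Now consider the window of $j_i=u_l$. The windows $I_{l+2},I_{l+4},\dots,I_{l+2q}$ are disjoint, so one of them, say $I_{l'}$, contains $\mathcal B(j)$ with probability at most $1/q$. Let $j'$ be $j$ with $j_i$ replaced by $u_{l'}$. The tuples $(j,u_{l\pm1})$ and $(j',u_{l'\pm1})$ have the same order patterns. Therefore
$$\Pr[\mathcal B(j)\in I_l]\le\Pr[\mathcal B(j')\in I_{l'}]+\frac2q\le\frac{e^{\varepsilon_i'}+2}q+\delta_i' .$$
Summing over windows and gaps proves the lemma. ∎

### 3.2 From Mean Estimates to Interior Points

By affine invariance, assume that $P$ has mean $0$ and covariance $\mathbb I$. We may assume that $\mathcal A$ always returns a point. Let $X=(X_1,\dots,X_n)\sim P^{\otimes n}$ and $\mathcal E=\{h(X)\le k\}$. Assume $\Pr[\mathcal E]>0$, since otherwise the theorem is trivial.

Measurably choose a hyperplane attaining $h(X)$. A uniformly random direction is parallel to it with probability zero. By Fubini's theorem, the same holds for some fixed direction, which we rotate to $e_d$. Writing $X_i=(a_i,X_{id})$ and $\tilde a_i=(1,a_i)\in\mathbb R^d$, we have almost surely
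$$X_{id}=\langle\phi,\tilde a_i\rangle+w_i .\tag{2}$$
Here $\phi\in\mathbb R^d$ and $w\in\mathbb R^n$ are functions of $X$, and $w$ has $h(X)$ nonzero entries.

Fix $\gamma\in(0,1)$ and choose parameters in this order.

- Choose $\rho\ge\max\{1/\eta,(n+1)/\gamma\}$ such that $\Pr[2\alpha+(1+\alpha)\|\phi\|_2>\rho]\le\gamma$.
- Choose $m\ge n^2/\gamma$. Take $V$ from Lemma 3.3, with the pair $(k\varepsilon,\delta_k)$ for argument $0$ and $(\varepsilon,\delta)$ for the others.
- Choose $\sigma\ge\rho^V$ such that $\mathbb E\min\{1,\rho^V\|\phi\|_2/\sigma\}\le\gamma$.

Define $\mathcal B(j_0,\dots,j_n)$ as follows. Independently draw $X$ conditioned on $\mathcal E$, a vector $\theta\sim\mathcal N(0,\sigma^2\mathbb I_d)$, and $\xi_1,\dots,\xi_n$ uniform on $[-1,1]$. Run $\mathcal A$ on the records
$$Y_i=\big(a_i,\ \langle\theta,\tilde a_i\rangle+\rho^{j_0}w_i+\rho^{j_i}\xi_i\big).\tag{3}$$
Given its output $(\hat a,\hat y)$, put $Z=\hat y-\langle\theta,(1,\hat a)\rangle$ and return $\log_\rho|Z|$.

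**Lemma 3.4.** *There is $T\subseteq[V]$ of size $m+1$ such that, for all distinct $j_0,\dots,j_n\in T$,*
$$\Pr[\mathcal B(j)\le\max_ij_i+1]\le n\delta+\delta_k+2\gamma .$$

*Proof.* Fix $X,\theta,\xi$. Changing $j_i$ for $i\ge1$ changes one record in (3), and changing $j_0$ changes at most $k$ records. So $\mathcal B$ satisfies the hypothesis of Lemma 3.3. It remains to show $\Pr[\mathcal B(j)<\min_ij_i-1]\le\gamma$.

Let $u=2\rho^{\min_ij_i-1}$. Add $u$ to the first coordinate of $\theta$, and subtract $u\rho^{-j_i}$ from each $\xi_i$. This leaves every $Y_i$ unchanged and replaces $Z$ by $Z-u$. It changes the law of $(\theta,\xi)$ in total variation by at most
$$\frac u{2\sigma}+\sum_{i=1}^n\frac{u\rho^{-j_i}}2\le\frac{n+1}\rho\le\gamma .$$
Hence $\Pr[|Z|<u/2]\le\Pr[Z-u\le-u/2]-\Pr[Z\le-u/2]\le\gamma$. ∎

### 3.3 The Hard Distributions

*Proof of Theorem 3.1.* Take $T$ from Lemma 3.4 and let $j_0=\max T$. Let $\zeta=\rho^{j-j_0}\xi e_d$, where $j$ is uniform on $T\setminus\{j_0\}$ and $\xi$ is uniform on $[-1,1]$. Then $\|\zeta\|_2\le1/\rho\le\eta$.

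For $\vartheta\in\mathbb R^d$, define $Q_\vartheta\in\mathcal C_\eta(P)$ by adding $\zeta$ to a draw from $P$ and applying the map
$$(a,y)\mapsto\big(a,\ \langle\vartheta,(1,a)\rangle+\rho^{j_0}y\big).$$
We bound the average success probability over $\vartheta\sim\mathcal N(0,\sigma^2\mathbb I_d)$.

By (2), an i.i.d. sample from $Q_\vartheta$ has exactly the form (3), with
$$\theta=\vartheta+\rho^{j_0}\phi .$$
Here $X$ is unconditioned, and $j_1,\dots,j_n$ are independent and uniform on $T\setminus\{j_0\}$. Define $Z$ from this $\theta$ as before.

Before the affine map, the mean is $0$ and the covariance is $\operatorname{diag}(1,\dots,1,v)$ with $v\le2$. So success implies
$$\|\hat a\|_2\le\alpha\qquad\text{and}\qquad|\hat y-\langle\vartheta,(1,\hat a)\rangle|\le2\alpha\rho^{j_0}.$$
These give $|Z|\le\rho^{j_0}(2\alpha+(1+\alpha)\|\phi\|_2)$. By the choice of $\rho$,
$$\Pr[\text{success}]\le\Pr[\mathcal E^c]+\gamma+\Pr\big[\mathcal E\text{ and }|Z|\le\rho^{j_0+1}\big].$$

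By the choice of $\sigma$, the law of $(X,\theta)$ is within total variation $\gamma$ of the law in which $\theta\sim\mathcal N(0,\sigma^2\mathbb I_d)$ is independent of $X$. The last probability is therefore at most $\gamma+\Pr[\mathcal B(j)\le j_0+1]$.

The exponents are distinct except with probability $n^2/m\le\gamma$. Lemma 3.4 now gives
$$\Pr[\text{success}]\le\Pr[\mathcal E^c]+n\delta+\delta_k+5\gamma .$$
Some $Q_\vartheta$ has success probability at most this average, and $\gamma$ was arbitrary. ∎

## 4 Privately Reweighted Gaussian Mechanism

By (1), it suffices to estimate the mean of a vector $z\in\mathbb R^D$ in the norm given by its uncentered second moment. For records $z_1,\dots,z_m$ and log-weights $t\in\mathbb R^m$, define
$$\Gamma(t)=\mathbb I+\sum_ie^{t_i}z_iz_i^T,\qquad \ell_i(t)=e^{t_i}z_i^T\Gamma(t)^{-1}z_i .$$
The *leverages* $\ell_i(t)$ sum to at most $D$. They are the partial derivatives of $\log\det\Gamma(t)$. That function is convex, because Cauchy–Binet expresses $\det\Gamma(t)$ as a nonnegative combination of exponentials of linear functions.

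**Algorithm 1: Privately Reweighted Gaussian Mechanism.**
*Input:* $n$ records in $\mathbb R^D$; parameters $\varepsilon,\delta$ and $\kappa\ge16$.

1. Sample $m=\lfloor\varepsilon n/2\rfloor$ records $z_1,\dots,z_m$ without replacement. Replace $z_i$ by $0$ if $\|z_i\|_2^2>100mD\kappa$.
2. Set $r_0=\log(100m^2D\kappa)$, $r_j=2^{-j}r_0$, $J=\lceil\log_2r_0\rceil$, $c^0=0$, and
$$b=\sqrt{2\log(16mJ/\delta)},\qquad\tau=\frac{10^{-5}}{J^3b^4},\qquad\lambda_j=\frac\tau{6Jr_j}.$$
3. For $j=0,\dots,J-1$, let $u^j$ minimize
$$\Phi_j(t)=\log\det\Gamma(t)-\tau\sum_it_i+\sum_{l=0}^j\frac{\lambda_l}2\|t-c^l\|_2^2$$
over $t\in(-\infty,0]^m$. Then draw $c^{j+1}\sim\mathcal N\big(u^j,(r_{j+1}/b)^2\mathbb I\big)$.
4. Draw $g\sim\mathcal N(0,\Gamma(c^J))$ and return $\hat z=\frac1m\big(g+\sum_{i:\,c_i^J\ge-1}z_i\big)$.

**Theorem 4.1 (Privacy and Accuracy of the Reweighted Mechanism).** *Let $0<\alpha\le1$ and*
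$$n\ge C\,\frac{D\log^2(n/\delta)\,(\log\log n\kappa)^3}{\alpha^2\varepsilon}.\tag{4}$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-differentially private. If the records are i.i.d. and $M=\mathbb Ezz^T$ satisfies $\mathbb I\preceq M\preceq\kappa\mathbb I$, then $\|\hat z-\mathbb Ez\|_M\le\alpha$ with probability at least $0.97$.*

**Corollary 4.2.** *Under (4), with a larger $C$, there is an $(\varepsilon,\delta)$-private estimator with Mahalanobis error at most $\alpha$, with probability at least $0.97$, on every $P$ with $\mathbb I\preceq\Sigma_P\preceq\kappa\mathbb I$ and $\|\mu_P\|_2^2\le\kappa$.*

*Proof.* The vector $z=2\sqrt\kappa\,\tilde X$ has $\mathbb I\preceq\mathbb Ezz^T\preceq16\kappa^3\mathbb I$. Apply the theorem and (1). ∎

Condition (4) implies $m\tau\ge700^2D/\alpha^2\ge1$. This is the only way we use it.

### 4.1 Implications of Small Noise

Let $\mathcal G$ be the event that $\|c^{j+1}-u^j\|_\infty\le r_{j+1}$ in every round. A Gaussian tail bound and a union bound give $\Pr[\mathcal G^c]\le\delta/8$ on every input.

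**Lemma 4.3 (Leverages).** *On $\mathcal G$, for all $i$ and all $j<J$, we have $\ell_i(u^j)\le3\tau/2$. If $u_i^j<0$, then also $\ell_i(u^j)\ge\tau/2$. Moreover, $\ell_i(c^J)\le12\tau$.*

*Proof.* Optimality says that
$$\partial_i\Phi_j(u^j)=\ell_i(u^j)-\tau+\sum_{l\le j}\lambda_l(u_i^j-c_i^l)\le0,\quad\text{with equality if }u_i^j<0.\tag{5}$$
If $u_i^0<0$, this gives $1/m\le\tau\le\ell_i(u^0)\le e^{u_i^0}\|z_i\|_2^2$. Hence $\|u^0\|_\infty\le r_0$.

We claim that $\|u^{j+1}-u^j\|_\infty\le r_{j+1}$. Suppose the largest entry of $u^{j+1}-u^j$ is $s>r_{j+1}$, attained at $i$. Then $u_i^j<0$, so $\partial_i\Phi_j(u^j)=0$. Since $\Gamma(u^{j+1})\preceq e^s\Gamma(u^j)$, we have $\ell_i(u^{j+1})\ge\ell_i(u^j)$. The old regularization terms in (5) increase, and the new one is positive because $u_i^{j+1}>c_i^{j+1}$. Thus $\partial_i\Phi_{j+1}(u^{j+1})>0$, contradicting (5).

Suppose instead that the smallest entry is $-s<-r_{j+1}$, attained at $i$. Then $\Gamma(u^{j+1})\succeq e^{-s}\Gamma(u^j)$, and the same comparisons give $\partial_i\Phi_{j+1}(u^{j+1})<\partial_i\Phi_j(u^j)\le0$. This contradicts (5), since $u_i^{j+1}<0$. The claim follows.

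Summing a geometric series gives $\|u^j-c^l\|_\infty\le3r_l$ for $l\le j$. So the sum in (5) has absolute value at most $\tau/2$, which proves the first two assertions.

Finally, $\|c^J-u^{J-1}\|_\infty\le r_J\le1$. Hence $\ell_i(c^J)\le e^2\ell_i(u^{J-1})\le12\tau$. ∎

**Lemma 4.4 (Sensitivity).** *Fix $i$. Let $\bar u^j$ solve the round-$j$ program with record $i$ removed and with centers $c^0_{-i},\dots,c^j_{-i}$. On $\mathcal G$,*
$$\|u^j_{-i}-\bar u^j\|_2\le\Delta_j:=12Jr_j\sqrt\tau .$$

*Proof.* Put $y_l=e^{u_l^j/2}z_l$ and $\Pi_{ll'}=y_l^T\Gamma(u^j)^{-1}y_{l'}$. Then $0\preceq\Pi\preceq\mathbb I$, and the diagonal entries of $\Pi$ are at most $3\tau/2$.

Let $\bar\Phi_j$ be the objective without record $i$. By Sherman–Morrison, the vector $v=\nabla\bar\Phi_j(u^j_{-i})-\nabla_{-i}\Phi_j(u^j)$ has entries
$$v_l=\frac{\Pi_{il}^2}{1-\Pi_{ii}}.$$
From $\Pi^2\preceq\Pi$ we get $\|v\|_1\le\Pi_{ii}\le3\tau/2$. From $\Pi_{il}^2\le\Pi_{ii}\Pi_{ll}$ we get $\|v\|_\infty\le5\tau^2/2$. Hence $\|v\|_2\le2\tau^{3/2}$.

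Strong convexity and the optimality of both solutions give
$$\lambda_j\|u^j_{-i}-\bar u^j\|_2^2\le\big\langle\nabla\bar\Phi_j(u^j_{-i})-\nabla\bar\Phi_j(\bar u^j),\,u^j_{-i}-\bar u^j\big\rangle\le\langle v,\,u^j_{-i}-\bar u^j\rangle .$$
The distance is therefore at most $2\tau^{3/2}/\lambda_j=\Delta_j$. ∎

### 4.2 Accuracy Analysis

By Markov's inequality, step 1 replaces no record with probability at least $0.99$. We bound the expected error restricted to the intersection of this event with $\mathcal G$. It has three parts.

*Sampling error.* The empirical mean contributes at most $\sqrt{D/m}$.

*Noise.* Every $c_i^J\le1$, so $\operatorname{tr}(M^{-1}\Gamma(c^J))\le D+e\sum_i\|z_i\|_M^2$. The right side has expectation at most $4mD$. So $g/m$ contributes at most $2\sqrt{D/m}$.

*Omitted records.* A record omitted in step 4 has $u_i^{J-1}<0$. By Lemma 4.3, the omitted set $R$ has size at most $p=2D/\tau$. Put $z_i'=M^{-1/2}z_i$. For a unit vector $v$ and $s>0$,
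$$\sum_{i\in R}\langle v,z_i'\rangle\le ps+\sum_{i=1}^m(\langle v,z_i'\rangle-s)_+ .$$
Now use $(y-s)_+\le y^2/4s$ and Lemma 2.3, with $s=\frac12\sqrt{m/p}$. The omitted records contribute at most $\sqrt{p/m}+2\sqrt{D/m}$.

The total is at most $7\sqrt{D/m\tau}\le\alpha/100$. By Markov's inequality, the failure probability is at most $0.01+\delta/8+0.01\le0.03$.

### 4.3 Privacy Analysis

By Lemma 2.2(4), it suffices to show that steps 2–4 are $(1,\delta)$-private. Fix two inputs differing in record $i$. Write
$$y=e^{c_i^J/2}z_i,\qquad\bar\Gamma=\Gamma(c^J)-yy^T,\qquad q=y^T\bar\Gamma^{-1}y .$$

For the analysis, modify the run on each input in two ways.

- In round $j$, center $c^{j+1}_{-i}$ at $\bar u^j$ if $\|u^j_{-i}-\bar u^j\|_2>\Delta_j$.
- In step 4, remove record $i$ from both the sum and the covariance if $q>24\tau$.

Since $\ell_i(c^J)=q/(1+q)$, Lemmas 4.3 and 4.4 show that neither modification takes effect on $\mathcal G$. So each modified run is within total variation $\delta/8$ of the original.

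Fix the $i$-th coordinates of the noise vectors in step 3, identically in both runs. We compare the modified transcripts $(c^1_{-i},\dots,c^J_{-i},\hat z)$. Given the input, each $c_i^j$ is determined by the preceding transcript.

*The rounds.* After any history, the two conditional means of $c^{j+1}_{-i}$ are within $\Delta_j$ of the same vector $\bar u^j$. They thus differ by at most $2\Delta_jb/r_{j+1}=48Jb\sqrt\tau$ standard deviations. Lemma 2.2(3) applies with $\rho\le0.012/b^2$. Since $\log(8/\delta)\le b^2/2$, the first $J$ entries are $(1/2,\delta/8)$-indistinguishable.

*The output.* Given these entries, compare $m\hat z$ with the Gaussian obtained by removing record $i$, which is common to both inputs. If record $i$ was removed, the two laws agree. Otherwise, whitening by $\bar\Gamma$ leaves them different in one direction only. There they are $\mathcal N(\nu,1+q)$ and $\mathcal N(0,1)$, with $q\le24\tau$ and $\nu^2\le eq$.

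Under either law, this coordinate has absolute value at most $2b$ except with probability $\delta/8$. On that range, the absolute log-likelihood ratio is at most
$$2qb^2+2b|\nu|+\nu^2/2+q/2\le1/4 .$$
Passing through the common Gaussian, the two outputs are $(1/2,3\delta/8)$-indistinguishable.

By composition, the modified runs are $(1,\delta/2)$-indistinguishable. Averaging over the fixed noise preserves this. Undoing the modifications adds $(1+e)\delta/8\le\delta/2$. This completes the proof of Theorem 4.1. ∎

## 5 Triangular Preconditioning Mechanism

We now obtain the bound $\kappa$ privately from a spanning sample. Given $n$ and $L\ge1$, set
$$k_0=2(k^*+1),\quad\Lambda^2=100nDe^L,\quad B=\frac{D^2(1+\log\Lambda)}\delta,\quad\omega=\Lambda\big(De^{(2D+1)B}\big)^D .$$
Note that $e^{-\varepsilon k_0}\le\delta$ and $e^B\ge D\Lambda^2$.

**Definition 5.1 (Goodness).** A list $y$ is *$j$-good* if $S(y)\succ0$ and $S(y_{-R})\succeq\Lambda^{-2}S(y)$ whenever $|R|\le j$.

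Let $s(x)$ be the least $j<5k_0$ such that $x_{-R}$ is $(5k_0-j)$-good for some $|R|\le j$. We call such an $R$ a *witness*. If there is no such $j$, let $s(x)=5k_0$.

**Algorithm 2: Triangular Preconditioning Mechanism.**
*Input:* $2n$ records, split into halves $x$ and $x^+$; parameters $\varepsilon,\delta,L$.

1. Return FAIL if $s(x)=5k_0$ or $s(x)+\mathrm{Lap}(1/\varepsilon)>k_0$.
2. Take the first witness $R$, and compute the Cholesky factorization $S(x_{-R})=GG^T$.
3. Draw a lower-triangular $W\in\mathbb R^{D\times D}$ with independent entries, where $\log W_{ij}$ is uniform on $[2iB,(2i+1)B]$ for $i\ge j$. Put $A=\omega(GW)^{-1}$.
4. Run Algorithm 1 with $\kappa=\omega^4$ on the records $A\tilde x_i^+$, obtaining $\hat z$.
5. Write $A^{-1}\hat z=(y_0,y)$ and return $y/y_0$.

**Theorem 5.2 (Privacy and Accuracy of the Preconditioning Mechanism).** *Let $0<\alpha\le1$ and*
$$n\ge C\,\frac{d\log^5(nL/\delta)}{\alpha^2\varepsilon}.$$
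*Then Algorithm 2 is $(\varepsilon,\delta)$-differentially private. For every $P$ with $n\ge50N_{k^*,L}(P)$, its Mahalanobis error is at most $\alpha$ with probability at least $0.9$.*

We have $\log\log(n\omega^4)=O(\log(nL/\delta))$. So the hypothesis gives (4) for step 4, with accuracy $\alpha/2$.

### 5.1 Accuracy Analysis

Split off $50$ disjoint blocks of $x$, each of size $N_{k^*,L}(P)$. By Hoeffding's inequality, at least $11$ are $(k^*,L)$-spanning except with probability $e^{-9}$. Deleting $5k_0=10(k^*+1)$ records leaves one of these blocks with at most $k^*$ deletions. So $x$ is $(5k_0,L)$-spanning.

By Markov's inequality, $\operatorname{tr}(M_P^{-1}S(x))\le100nD$ with probability at least $0.99$. In that case $S(x)\preceq100nD\,M_P$. Together these events give $s(x)=0$, and step 1 then fails with probability at most $\delta/2$.

On these events, the eigenvalues of $G^{-1}M_PG^{-T}$ lie in $[\Lambda^{-2},\Lambda^2]$. Also $\|W\|_2\le De^{(2D+1)B}$, and $\det W\ge1$ gives $\|W^{-1}\|_2\le\|W\|_2^{D-1}$. Hence
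$$\mathbb I\preceq AM_PA^T\preceq\omega^4\mathbb I.\tag{6}$$
Theorem 4.1 and (1) give error at most $\alpha$. The total failure probability is below $0.1$.

### 5.2 Privacy Analysis

**Lemma 5.3 (Triangular Noise).** *Let $U$ be lower triangular with positive diagonal, and suppose $\|U\|_2,\|U^{-1}\|_2\le\Lambda$. Then $UW$ and $W$ are within total variation $\delta$.*

*Proof.* Conditioning on the first $i-1$ rows of $UW$ is equivalent to conditioning on those rows of $W$. Given them, the entries of row $i$ of $UW$ are independent and have the form
$$(UW)_{ij}=U_{ii}(W_{ij}+c),\qquad|c|\le D\Lambda^2e^{(2i-1)B}.$$

The density of $W_{ij}$ is unimodal with maximum $e^{-2iB}/B$. Shifting by $c$ therefore changes its law by at most $|c|e^{-2iB}/B\le1/B$. Scaling by $U_{ii}\in[1/\Lambda,\Lambda]$ changes it by at most $(\log\Lambda)/B$. Summing over the entries gives at most $D^2(1+\log\Lambda)/B=\delta$. ∎

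*Proof of privacy in Theorem 5.2.* Records in $x^+$ are protected by Theorem 4.1. So it suffices to show that steps 1–3 are private. Let $x$ and $x'$ differ in record $i$.

For $j\ge1$, deleting a record from a $j$-good list leaves a $(j-1)$-good list. Adding $i$ to a witness therefore shows $|s(x)-s(x')|\le1$.

If either score exceeds $2k_0$, both are at least $2k_0$. Both runs then return FAIL with probability at least $1-\delta$, so they are within total variation $\delta$.

Otherwise, the witnesses $R$ and $R'$ have size at most $2k_0$, and both $x_{-R}$ and $x'_{-R'}$ are $3k_0$-good. Deleting at most $2k_0+1$ records from either list gives the common list $x_{-(R\cup R'\cup\{i\})}$. Hence
$$\Lambda^{-2}S(x_{-R})\preceq S(x'_{-R'})\preceq\Lambda^2S(x_{-R}).$$
Lemma 5.3, applied to $U=G^{-1}G'$, shows that $GW$ and $G'W$ are within total variation $\delta$. The Laplace test is $(\varepsilon,0)$-private, and composition finishes the proof. ∎

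### 5.3 Matching the Lower Bound

The two bounds apply to the same class. Fix $P$ and an $L\ge1$ with $N_{k^*,L}(P)=N_{k^*}(P)$, and call this number $N$.

**Corollary 5.4.** *For $0<\alpha\le1$ and $0<\eta\le e^{-L/2}/(2\sqrt N)$, the sample complexity of achieving error $\alpha$ with probability $0.9$ on $\mathcal C_\eta(P)$ lies between*
$$\min\{N,\,1/8\delta\}\qquad\text{and}\qquad100N+\tilde O(d/\alpha^2\varepsilon).$$
*Here $\tilde O$ hides polylogarithmic factors in $d$, $L$, $1/\alpha$ and $1/\delta$.*

*Proof.* The lower bound is Corollary 3.2. For the upper bound, use coordinates with $M_P=\mathbb I$. Perturbing $N$ records changes the least singular value of any homogenized sublist by at most $\eta\sqrt N\le e^{-L/2}/2$. The perturbed second moment is at most $\frac54\mathbb I$. So every $Q\in\mathcal C_\eta(P)$ has $N_{k^*,L+2}(Q)\le N$, and Theorem 5.2 applies. ∎

By (6), steps 1–3 privately estimate $M_P$ up to a finite factor, and hence also its Schur complement $\Sigma_P$. This gives a qualitative converse to [BGSUZ21]. If $n<1/8\delta$ samples allow private mean estimation on $\mathcal C_\eta(P)$, then $50n$ samples allow private covariance estimation, to within one finite factor, on all affine images of $P$.

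## 6 Bounded Kurtosis and Subgaussian Data

Let $Y$ range over the one-dimensional marginals of $P$, standardized to mean $0$ and variance $1$. We say that $P$ has *kurtosis* at most $K$ if always $\mathbb EY^4\le K$. Following [BGSUZ21], it has *subgaussian constant* at most $K$ if always $\mathbb Ee^{tY}\le e^{Kt^2/2}$ for all $t$.

**Theorem 6.1.** *Let $K\ge4$.*

1. *Suppose an $(\varepsilon,\delta)$-private estimator has error at most a finite $\alpha$, with probability at least $0.9$, on every centrally symmetric distribution whose kurtosis and subgaussian constant are both at most $K$. Then*
$$n\ge\tfrac18\min\{K(d+k^*),\,1/\delta\}.$$
2. *If $P$ has kurtosis at most $K$, then $N_{k,1}(P)\le CK(d+k)$. If it has subgaussian constant at most $K$, then $N_{k,1}(P)\le CK(d+k)\log K$.*

*Proof.* For part 1, put $p=4/K$. Let $P$ be $\mathcal N(0,\mathbb I/p)$ with probability $p$, and $0$ otherwise. It has covariance $\mathbb I$, kurtosis $3K/4$ and subgaussian constant at most $K/4$.

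Take $\eta=0.09$. Every member of $\mathcal C_\eta(P)$ is centrally symmetric. Its kurtosis is at most $((3K/4)^{1/4}+\eta)^4\le K$, and its subgaussian constant is at most $K/4+\eta^2\le K$.

Some hyperplane passes through the origin and any $d-1$ other points. So $h(x)>k$ requires at least $d+k$ nonzero records. By Markov's inequality, this has probability at most $np/(d+k)$. Hence $N_k(P)>K(d+k)/8$, and Corollary 3.2 applies.

Part 2 is a standard lower-tail argument; compare [Oli16]. Assume $M_P=\mathbb I$. For a unit vector $v\in\mathbb R^D$, the variable $Z=\langle v,\tilde X\rangle$ has $\mathbb EZ^2=1$ and $\mathbb EZ^4\le4K$.

The function $f(z)=\min\{z^2,4K\}$ is $4\sqrt K$-Lipschitz and satisfies $f(z)\ge z^2-z^4/16K$. So $\mathbb Ef(Z)\ge3/4$. Apply Lemma 2.3 to $-f$, followed by Markov's inequality. With probability at least $2/3$, all unit $v$ and all $|R|\le k$ satisfy
$$v^TS(x_{-R})v\ge\tfrac34n-24\sqrt{KnD}-4Kk .$$
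This is at least $1$ once $n\ge CK(d+k)$.

Finally, subgaussian constant $K$ gives $\mathbb EY^8=O(K^4)$ and $\Pr[Y^2>t]\le2e^{-t/2K}$. Taking $t=8K\log K$,
$$\mathbb EY^4\le t+\sqrt{\mathbb EY^8\cdot\Pr[Y^2>t]}=O(K\log K).$$
The kurtosis bound now applies. ∎

## References

- [All18] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS 2018.
- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [ASSU24] M. Aliakbarpour, R. Silver, T. Steinke, J. Ullman. Differentially private medians and interior points for non-pathological data. ITCS 2024.
- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling. NeurIPS 2018.
- [BGSUZ21] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021. arXiv:2106.13329.
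- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [BMNS19] A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. COLT 2019.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [CLMMPS15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.
- [DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DY23] W. Dong, K. Yi. Universal private estimators. PODS 2023.
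- [FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
- [GLSUZ26] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
- [HM13] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.
- [KDH23] R. Kuditipudi, J. Duchi, S. Haque. A pretty fast algorithm for adaptive private mean estimation. COLT 2023.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
- [KMS22] G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS 2022.
- [KPRU14] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.
- [KSU20] G. Kamath, V. Singhal, J. Ullman. Private mean estimation of heavy-tailed distributions. COLT 2020.
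- [LKO22] X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. COLT 2022.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- [Nar23] S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv preprint, 2023.
- [Oli16] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.
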